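# Policy Search under State Aggregation: A KL Budget of $B$ Takes Derivatives of Order $2B$ and About $n^B$ Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy gradient registers one deviation at a time, so on a restricted class it can miss much better policies. DeWeese and Qu remove this myopia by holding a random deterministic policy fixed for about one effective horizon, using one parameter per deterministic policy. For state aggregation with $n$ observations, we show that the cost of removing myopia is governed by KL divergence instead of time.

Consider the memoryless policies that accumulate KL divergence at most $B$ from a reference policy along every episode. First, the derivatives of the value at the reference up to order $(2+o(1))B$ determine the values of all these policies to any fixed accuracy, and the constant 2 is sharp. Second, a convex program fitted to $n^{(1+o(1))B}$ reference episodes returns a policy, with memory, that nearly matches the best of them. For fixed $B$ the algorithm takes polynomial time, its episode count is logarithmic in the horizon, and it assumes nothing about the dynamics. Third, under a planted constraint satisfaction assumption, no polynomial-time learner has an asymptotically smaller exponent.

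## 1 Introduction

When several states share an observation, policy gradient methods can stop at poor policies [1]. Global guarantees usually exclude this by assuming that the policy class is closed under improvement, or nearly so [1, 2].

DeWeese and Qu [3] avoid such assumptions. They observe that the joint effect of several deviations appears only in higher-order terms, which the gradient discards. Their remedy samples a deterministic policy and holds it for $k$ steps, making every critical point $O(\gamma^k/(1-\gamma))$-optimal. This guarantee becomes informative only when $k$ reaches the effective horizon. With $n$ observations and $A$ actions, the method also has $A^n$ parameters. They leave compact representations and unknown dynamics to future work.

We ask how many of the higher-order terms matter, and what it costs to learn and use them efficiently.

### 1.1 Contribution

**The Order of Myopia:** For policies within a KL budget $B$ of the reference, derivatives up to order $2B+O(\sqrt{B\log B})$ suffice at every horizon. All derivatives up to order $2B-O(\sqrt{B\log B})$ can vanish while a much better policy lies within the budget. Both statements are unconditional (Theorem 6.1).

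**Efficient Global Policy Search:** We replace correlated policies by harmonic polynomials of the visit counts. This gives a convex upper bound on the cost that is nearly tight for every policy in the budget. It can be optimized from $n^{B+O(\sqrt{B\log B})}$ episodes (Theorem 6.2). To our knowledge, no algorithm polynomial in both $n$ and the horizon was known for a fixed budget without assumptions on the environment.

**A Matching Lower Bound:** Under a planted constraint satisfaction assumption, efficient learners need $n^{B-O(\sqrt{B\log B})}$ episodes, even with adaptive exploration (Theorem 6.4).

In these summaries the accuracy is fixed, and we suppress logarithms and factors independent of $n$ and the horizon.

## 2 Preliminaries

An episode is a sequence $o_1,a_1,\dots,o_H,a_H$ followed by a total cost $G\in[0,1]$. There are $n$ observations and $A\ge2$ actions. The laws of the next observation and of $G$ are unknown and may depend arbitrarily on the past. This covers all MDPs with aggregated states and all POMDPs. We write $J$ for expected cost.

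Fix a known memoryless reference policy with $\pi_0(a|o)\ge1/C$, so that $C\ge A$. The uniform policy has $C=A$. Let $\mathbb E_0$ and $\Pr_0$ refer to episodes of $\pi_0$. Every memoryless policy $\pi$ satisfies
$$J(\pi)=\mathbb E_0[G L_\pi],\qquad L_\pi=\prod_{t=1}^H\frac{\pi(a_t|o_t)}{\pi_0(a_t|o_t)}.$$
This formula also defines $J$ for complex arrays $\pi$ whose rows sum to one.

**Definition 2.1 (KL budget).** $\Pi_B$ is the set of memoryless policies $\pi$ such that, almost surely under $\pi_0$,
$$\sum_{t=1}^H\mathrm{KL}\big(\pi(\cdot|o_t)\,\|\,\pi_0(\cdot|o_t)\big)\le B.$$

We compete with $\Pi_B$ but allow the returned policy to have memory. Some such relaxation is necessary. Show the endpoints of a random edge of a graph in turn, and charge 1 if the two binary actions agree. Finding a near-optimal memoryless policy is then Max-Cut, which is NP-hard to approximate [4], although $B=2\log2$ covers every memoryless policy.

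Logarithms are natural unless marked, $x_+=\max(x,0)$, and $[z^j]$ denotes the $j$-th Taylor coefficient at zero.

## 3 Related Works

**Restricted Policy Class:** Efficient guarantees rely on closure, small approximation error, gradient dominance or informative observations [1, 2, 5, 6]. Without these, exhaustive search with importance weights needs $\tilde O(n)$ episodes at a fixed horizon, but exponential time [7, 8]. Treating histories as states takes about $(nA)^H$ episodes and time.

**Higher-Order Surrogates:** Trust region methods use a first-order surrogate [9]. Tang, Valko and Munos study Taylor expansions of the objective [10]. Deshmukh et al. optimize a multi-step surrogate to stationarity [11]. We identify the sharp order and give a global guarantee.

**Statistical and Computational Tradeoffs:** Importance sampling needs about $e^{\mathrm{KL}}$ samples to evaluate one distribution [12]. Our results say that efficient optimization replaces the base $e$ by $n$. Improper learning through matrix relaxations appears in [13], and the exponent $k/2$ for order-$k$ structure appears in [14, 15, 16]. Noisy parities were embedded in hidden Markov models in [17].

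**Borrowed Techniques:** Our policies are truncated Doob transforms. Approximating a density by the square of a polynomial is the idea of Selberg's sieve, whose model problem has a closely related factor of 2 [18, 19]. Our hard instance uses the geometry of multiple interpolation in Fock space [20]. We also use determinant doubling [21] and the low-degree method [22].

## 4 Higher-Order Myopia

### 4.1 Running Example

Split the observations into $H$ equal blocks. At step $t$, the observation is drawn independently and uniformly from block $t$. Each observation $o$ has a hidden forbidden action $x(o)$. Let $X$ count the forbidden actions taken. For a function $\varphi:\{0,\dots,H\}\to[-\frac12,\frac12]$, the cost is Bernoulli with mean $(1-\varphi(X))/2$.

This is a state aggregation problem: the state consists of the observation and the unobserved count so far. Take $\pi_0$ uniform, so that $X\sim\mathrm{Bin}(H,1/A)$. Call $\varphi$ **$k$-flat** if $\mathbb E_0[\varphi(X)q(X)]=0$ for every polynomial $q$ of degree less than $k$.

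Let $\chi_t$ be the indicator of $a_t=x(o_t)$, standardized under $\pi_0$. By symmetry, a $k$-flat function has an expansion
$$\varphi(X)=\sum_{S\subseteq[H],\ |S|\ge k}\hat\varphi_S\prod_{t\in S}\chi_t.\tag{1}$$
Under a memoryless policy the $\chi_t$ are independent. Their means are affine in the policy and vanish at $\pi_0$. Hence $J(\pi_0)=1/2$, and all derivatives of orders $1,\dots,k-1$ vanish there.

The policy that is uniform on the permitted actions has cost $(1-\varphi(0))/2$ and budget $H\log\frac A{A-1}$.

### 4.2 Origin of the Threshold

To see why flatness cannot persist, join $\pi_0$ to $\pi$ by a Fisher–Rao geodesic. For each $o$, let $\alpha_o$ be the acute angle between the unit vectors $\sqrt{\pi_0(\cdot|o)}$ and $\sqrt{\pi(\cdot|o)}$. Choose a unit vector $w_o$ orthogonal to the first such that
$$\pi_z(a|o)=\Big(\cos(z\alpha_o)\sqrt{\pi_0(a|o)}+\sin(z\alpha_o)\,w_o(a)\Big)^2\tag{2}$$
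has $\pi_1=\pi$. The rows of $\pi_z$ sum to one for every complex $z$.

For $\pi\in\Pi_B$ we will show that $|J(\pi_z)|\le e^{2B(\operatorname{Im}z)^2}$. This bound does not involve the horizon. It forces about $2B$ Taylor coefficients to determine the value at $z=1$.

## 5 Breaking Myopia with Harmonic Policies

### 5.1 Harmonic Policies

Let $c_t\in\mathbb N^{nA}$ count the observation–action pairs in the first $t$ steps. Let $e_{o,a}$ be a coordinate vector.

**Definition 5.1 (Harmonic policy).** A real function $M$ of the counts is *harmonic* if $M(0)=1$ and
$$\sum_a\pi_0(a|o)M(c+e_{o,a})=M(c)\quad\text{for all }c,o.$$
Its policy is $\sigma_M(a|o,c)\propto\pi_0(a|o)\,M(c+e_{o,a})_+$.

A correlated policy $\tilde\pi$ of [3], held for the whole episode, corresponds to the harmonic function
$$M(c)=\mathbb E_{\pi\sim\tilde\pi}\prod_{o,a}\big(\pi(a|o)/\pi_0(a|o)\big)^{c(o,a)}.$$
We use low-degree polynomials instead. They may take negative values, but their policies still obey a convex cost bound.

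**Lemma 5.2.** Suppose the agent follows $\sigma_M$ for $\tau$ steps and then follows $\pi_0$, deciding when to switch from what it has observed. Its expected cost is at most $\mathbb E_0[G\,M(c_\tau)_+]$.

### 5.2 The Algorithm

For $\epsilon\in(0,1)$, put $t_0=\log(16(B+1)/\epsilon^2)$ and
$$m_B=\Big\lceil B+1+\sqrt{2(B+1)t_0}+t_0\Big\rceil,\qquad m=\min\{m_B,\lceil H/2\rceil\}.$$
Let $\mathcal C_0=\{\nu\in\mathbb N^{nA}:\|\nu\|_1\le m\}$ and $D=|\mathcal C_0|\le(nA+1)^m$. The functions
$$\Phi_\nu(c)=\prod_{o,a}\binom{c(o,a)}{\nu(o,a)},\qquad\nu\in\mathcal C_0,$$
form a basis of the polynomials of degree at most $m$. Set
$$R=(40Cm)^{4m},\qquad\kappa=\frac\epsilon{30R},\qquad U=D\big(2+4m\log_2(H+1)\big),$$
$$N_1=\big\lceil U(10R/\epsilon)^2\big\rceil,\qquad N_2=\big\lceil4N_1\log(2D)\,(120/(\epsilon\kappa))^2\big\rceil.$$

Given $V\succ0$, call step $t$ *unsafe* if $\Phi(c)^\top V^{-1}\Phi(c)>1$ for some $c=c_{t-1}+e_{o_t,a}$. Let $\tau$ be the number of steps before the first unsafe one, or $H$ if there is none.

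1. Start with $V=\sum_{c\in\mathcal C_0}\Phi(c)\Phi(c)^\top$. Draw $I$ uniformly from $\{0,\dots,N_1-1\}$ and run $I$ episodes of $\pi_0$. After each episode with an unsafe step, add $\Phi(c)\Phi(c)^\top$ to $V$ for one offending $c$. Then freeze $V$.

2. Run $N_2$ more episodes of $\pi_0$, with empirical mean $\hat{\mathbb E}$. Set $\hat\Sigma=V/N_1+\hat{\mathbb E}[\Phi(c_\tau)\Phi(c_\tau)^\top]$.

3. Over $W_+,W_-\succeq0$ such that $M=\Phi^\top(W_+-W_-)\Phi$ is harmonic, minimize to within $\epsilon/10$
$$\hat{\mathbb E}[G\,M(c_\tau)_+]+\kappa\operatorname{tr}\big(\hat\Sigma(W_++W_-)\big).\tag{3}$$

4. Return the policy $\hat\sigma$ that follows $\sigma_M$ for $\tau$ steps and then follows $\pi_0$.

Program (3) is convex, so it has no suboptimal local minima.

### 5.3 Applications

**Large Trust Regions:** $\Pi_B$ contains every policy with per-observation KL divergence at most $B/H$. For any constant $B$, the algorithm competes with the global optimum of the true objective over this region, however long the episode is.

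**Discounted State Aggregation:** Let the step costs $g_t$ lie in $[-g_{\max},g_{\max}]$. Take $H$ to be the window length of [3], $\pi_0$ uniform, $B=H\log A$, and
$$G=\frac12+\frac{1-\gamma}{2g_{\max}}\sum_{t=1}^H\gamma^{t-1}g_t.$$
With any continuation after step $H$, the output is in expectation within $2(\gamma^H+\epsilon)g_{\max}/(1-\gamma)$ of the best memoryless policy, deterministic or stochastic. For fixed $H$, $A$ and $\epsilon$, this takes polynomial time and $\tilde O(n^{\lceil H/2\rceil})$ episodes, with unknown dynamics.

## 6 Theoretical Guarantees

### 6.1 The Order of Myopia

**Theorem 6.1.**

(a) There are weights $b_0=1$ and $b_1,\dots,b_{2m_B}\in[0,1]$, depending only on $B$ and $\epsilon$, such that in every environment and for every $\pi\in\Pi_B$,
$$\Big|J(\pi)-\sum_{j=0}^{2m_B}b_j\,[z^j]J(\pi_z)\Big|\le\frac\epsilon2.$$

(b) For every sufficiently large $B$, there is an instance of the running example in which all derivatives of $J$ at $\pi_0$ of orders between $1$ and $2B-5\sqrt{B\log B}$ vanish, while $\min_{\Pi_B}J\le J(\pi_0)-1/5$.

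### 6.2 Efficient Learning

**Theorem 6.2.** In every environment, the algorithm of Section 5.2 returns a policy with
$$\mathbb E\,J(\hat\sigma)\le\min_{\pi\in\Pi_B}J(\pi)+\epsilon.$$
It uses at most
$$N=(Cm)^{O(m)}\,\epsilon^{-6}\,n^m\log(2n)\log(2H)$$
episodes, all from $\pi_0$. Training and execution take time polynomial in $N$, $H$ and the bit lengths of $\pi_0$ and the costs.

### 6.3 Optimality of the Exponent

Uniform play in the running example generates a noisy planted constraint satisfaction problem. We use the usual hardness conjecture for such problems [15], stated here over a fixed alphabet. The parity case is the conjectured hardness of noisy $k$-XOR.

**Assumption 6.3.** Fix $A$, $H$, a $k$-flat $\varphi$ and $\eta>0$, and draw $x$ uniformly. As $n\to\infty$, no polynomial-time algorithm distinguishes with constant advantage between $n^{k/2-\eta}$ uniform-policy episodes of the running example and as many *null* episodes, in which $G$ is an independent fair coin.

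**Theorem 6.4.** Under Assumption 6.3, for every sufficiently large $B$ there are $A$ and $H$ such that, with $\pi_0$ uniform, no polynomial-time learner guarantees expected cost at most $\min_{\Pi_B}J+1/10$ from $n^{B-3\sqrt{B\log B}}$ episodes. The learner may explore adaptively and return any efficiently executable policy.

Similarly, for $A=2$ and fixed $H$, competing with deterministic memoryless policies to this accuracy is impossible with $n^{H/2-\eta}$ episodes. This part needs only the parity case.

The following unconditional bound supports the assumption.

**Proposition 6.5.** Consider a statistic of $N$ episodes that is a sum of terms, each depending on at most $\Delta$ episodes. If $q=N(\Delta H/n)^{k/2}\le1/2$, its planted and null means differ by at most $\sqrt{2q}$ null standard deviations.

## 7 Proof Sketch

**Part 1)** The growth bound along (2) lets us write the value as a Gaussian smoothing of a bounded function. The square root of the corresponding Gaussian likelihood ratio has Hermite degree concentrated near $B$. Squaring its truncation gives order $2B$.

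**Part 2)** The same weights turn $L_\pi$ into a harmonic polynomial of degree $2m$. This polynomial is a quadratic form in $\Phi$ whose trace penalty is bounded independently of $n$ and $H$. Matrix concentration then needs about $D$ episodes, although there are about $D^2$ coefficients.

**Part 3)** A uniformly small perturbation of the indicator of $X=0$ is flat to order almost $2B$. This gives both lower bounds.

## 8 Future Works / Discussion

Our budget must hold along every episode, and we do not know whether a bound on expected KL divergence suffices. The prefactor $(Cm)^{O(m)}\epsilon^{-6}$ is large and has not been optimized. The sharp lower bound lets the number of actions depend on $B$, so the best exponent for a fixed action set remains open. Extending the method to decentralized agents would require executing a harmonic policy without shared counts.

## Appendix A: Proofs

### A.1 The Harmonic Policy Bound

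**Proof for Lemma 5.2.** The normalizer at step $t$ is
$$Z_t=\sum_a\pi_0(a|o_t)M(c_{t-1}+e_{o_t,a})_+\ge M(c_{t-1}).$$
The policy starts at $M(0)=1$ and only moves to counts with $M>0$, so it is well defined. On a trajectory it can generate, its likelihood ratio to $\pi_0$ is
$$\prod_{t\le\tau}\frac{M(c_t)}{Z_t}\le\prod_{t\le\tau}\frac{M(c_t)}{M(c_{t-1})}=M(c_\tau).$$
On other trajectories the ratio is zero. Since $G\ge0$, the claim follows. ∎

### A.2 Part 1) Extrapolation along Geodesics

**Lemma A.1.** If $\pi\in\Pi_B$, then $\sum_t\alpha_{o_t}^2\le B$ almost surely, and $\mathbb E_0|L_{\pi_z}|\le e^{2B(\operatorname{Im}z)^2}$.

*Proof.* At each observation, Jensen's inequality gives
$$\cos\alpha_o=\mathbb E_{a\sim\pi}\sqrt{\pi_0(a|o)/\pi(a|o)}\ge e^{-\mathrm{KL}/2}.$$
Acute angles satisfy $\cos\alpha\le e^{-\alpha^2/2}$. Hence $\alpha_o^2\le\mathrm{KL}$, which proves the first claim.

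Let $y=\operatorname{Im}z$. Orthonormality in (2) gives
$$\sum_a|\pi_z(a|o)|=|\cos z\alpha_o|^2+|\sin z\alpha_o|^2=\cosh(2\alpha_oy)\le e^{2\alpha_o^2y^2}.$$
Thus $\pi'(a|o)=|\pi_z(a|o)|/\cosh(2\alpha_oy)$ is a policy, and $|L_{\pi_z}|\le e^{2By^2}L_{\pi'}$ almost surely. Finally, $\mathbb E_0L_{\pi'}=1$. ∎

**Lemma A.2.** There are $b_0=1$ and $b_1,\dots,b_{2m_B}\in[0,1]$ such that every entire $\phi$ with $|\phi(z)|\le e^{2B(\operatorname{Im}z)^2}$ satisfies $|\phi(1)-\sum_jb_j[z^j]\phi|\le\epsilon/2$.

*Proof.* Put $\lambda=B+1$ and $\theta=2\sqrt\lambda$. Let $Z,Z'$ be independent standard Gaussians. For real $x$, define $F(x)=\mathbb E\,\phi((x+iZ')/\theta)$. Then
$$|F(x)|\le\mathbb E\,e^{BZ'^2/(2\lambda)}=(1-B/\lambda)^{-1/2}=\sqrt\lambda.$$
The law of $Z+iZ'$ is rotation invariant. The mean value property therefore gives, for real $s$,
$$\phi(s)=\mathbb E\,F(Z+\theta s)=\mathbb E\big[F(Z)e^{\theta sZ-\theta^2s^2/2}\big].$$
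With $h_j$ the orthonormal Hermite polynomials, it follows that $[z^j]\phi=\theta^j\,\mathbb E[Fh_j]/\sqrt{j!}$.

We also have $\phi(1)=\mathbb E[Fu^2]$, where
$$u(x)=e^{\theta x/2-\theta^2/4}=\sum_j\sqrt{e^{-\lambda}\lambda^j/j!}\;h_j(x).$$
Truncate this series at degree $m_B$ and normalize it to a unit vector $v$ in Gaussian $L^2$. Then $\langle u,v\rangle=\sqrt{1-\eta}$, where Bernstein's inequality gives
$$\eta=\Pr[\mathrm{Poi}(\lambda)>m_B]\le e^{-t_0}=\epsilon^2/(16\lambda).$$
Consequently,
$$|\phi(1)-\mathbb E[Fv^2]|\le\sqrt\lambda\,\|u-v\|_2\|u+v\|_2=2\sqrt{\lambda\eta}\le\epsilon/2.$$

Integration by parts gives $\mathbb E[v^2h_j]=\mathbb E[(v^2)^{(j)}]/\sqrt{j!}$. Hence
$$\mathbb E[Fv^2]=\sum_{j\le2m_B}b_j[z^j]\phi,\qquad b_j=\theta^{-j}\,\mathbb E[(v^2)^{(j)}].$$
Clearly $b_0=1$. Since $h_j'=\sqrt j\,h_{j-1}$, the derivative $v^{(i)}$ is $\lambda^{i/2}$ times a truncation of $v$. Therefore $0\le\mathbb E[v^{(i)}v^{(j-i)}]\le\lambda^{j/2}$, and Leibniz's rule gives $0\le b_j\le1$. ∎

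**Proof for Theorem 6.1(a).** By Lemma A.1, Lemma A.2 applies to $\phi(z)=\mathbb E_0[GL_{\pi_z}]$. ∎

### A.3 Part 2) Learning

For an episode, let $\mathcal P$ consist of $\mathcal C_0$ and all points $c_{t-1}+e_{o_t,a}$. Norms of random variables are taken under $\pi_0$.

**Lemma A.3.** For every $\pi\in\Pi_B$ there are $W_\pm\succeq0$ such that:

- $M=\Phi^\top(W_+-W_-)\Phi$ is harmonic;
- $\mathbb E_0|M(c_H)-L_\pi|\le\epsilon/2$;
- $T^*=\max_{c\in\mathcal P}\Phi(c)^\top(W_++W_-)\Phi(c)$ satisfies $\|T^*\|_2\le R$.

*Proof.* **Construction.** If $m=m_B$, let $r_z=\pi_z/\pi_0$ and use the weights of Lemma A.2. Otherwise $2m\ge H$, and we take $r_z=1+z(\pi/\pi_0-1)$ with all $b_j=1$. In both cases, define
$$L_z(c)=\prod_{o,a}r_z(o,a)^{c(o,a)},\qquad M(c)=\sum_{j\le2m}b_j[z^j]L_z(c).$$
Since $\sum_a\pi_0(a|o)r_z(o,a)=1$, every Taylor coefficient of $L_z$ satisfies the averaging identity in Definition 5.1. Also $M(0)=b_0=1$. So $M$ is harmonic.

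In the second case, $M(c_H)=L_\pi$ exactly. In the first, apply Lemmas A.1 and A.2 to
$$\phi(z)=\mathbb E_0\big[\operatorname{sign}(L_\pi-M(c_H))\,L_z(c_H)\big].$$
This gives the stated approximation.

Near zero, $\log L_z(c)=\sum_{i\ge1}z^i\ell_i(c)$, where each
$$\ell_i(c)=\sum_{o,a}c(o,a)\,[z^i]\log r_z(o,a)$$
is linear in $c$. Exponentiating,
$$M=1+\sum_{j=1}^{2m}\sum_{p=1}^j\frac{b_j}{p!}\sum_{\substack{i_1+\dots+i_p=j\\ i_1,\dots,i_p\ge1}}\ell_{i_1}\cdots\ell_{i_p}.\tag{4}$$

**Moments.** Put $\ell_i^*=\max_{\mathcal P}|\ell_i|$ and $K=28Cm$. We claim that
$$\|\ell_i^*\|_{4m}\le K^i.\tag{5}$$
In the second case, $\ell_i^*\le2mC^i$, which suffices.

In the first case, $r_z=(\cos z\alpha_o+\zeta\sin z\alpha_o)^2$, where $\zeta=w_o(a)/\sqrt{\pi_0(a|o)}$ has $|\zeta|\le\sqrt C$. For $|z\alpha_o|\le1/(4\sqrt C)$, the expression in parentheses is within $1/2$ of $1$, so $|\log r_z|\le2$. Cauchy's estimate gives
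$$|[z^i]\log r_z(o,a)|\le2(4\sqrt C\alpha_o)^i.$$
Recall that $\alpha_o\le2$ and $\sum_t\alpha_{o_t}^2\le B\le m$. Hence $|\ell_i|\le2m(8\sqrt C)^i$ on $\mathcal C_0$ for all $i$, and on $\mathcal P$ for $i\ge2$.

The process $\ell_1(c_t)$ is a martingale, because its increments are $2\alpha_{o_t}\zeta$ and $w_o\perp\sqrt{\pi_0(\cdot|o)}$. Hoeffding's lemma and the pathwise budget give $\mathbb E_0e^{s\ell_1(c_H)}\le e^{2s^2CB}$ for all real $s$. Therefore $\|\ell_1(c_H)\|_{4m}\le4\sqrt{CBm}$. Doob's inequality then gives $\|\max_t|\ell_1(c_t)|\|_{4m}\le8m\sqrt C$.

One further increment adds at most $4\sqrt C$, and $\mathcal C_0$ contributes at most $16m\sqrt C$. This proves (5).

**Factorization.** Expansion (4) has $4^m$ terms, with coefficients in $[0,1]$. Write each product as $PQ$, where $P$ and $Q$ each have at most $m$ linear factors, and use
$$PQ=\tfrac14(P+Q)^2-\tfrac14(P-Q)^2.$$
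Collecting the positive and negative squares defines $W_+$ and $W_-$. Each term contributes at most $(P^2+Q^2)/2$ to $\Phi^\top(W_++W_-)\Phi$. By (5) and Hölder's inequality, $\|\max_{\mathcal P}P^2\|_2\le K^{4m}$, and likewise for $Q$. Thus $\|T^*\|_2\le4^mK^{4m}\le R$. ∎

**Lemma A.4.** Averaged over step 1, $\Pr_0(\tau<H)\le(\epsilon/(10R))^2$.

*Proof.* The matrix $(\Phi_\nu(c))_{\nu,c\in\mathcal C_0}$ is unitriangular when ordered by degree. So initially $\det V=1$, and each update more than doubles the determinant.

For $\|c\|_1\le H$, Vandermonde's identity gives
$$\|\Phi(c)\|_2\le\|\Phi(c)\|_1=\sum_{j\le m}\binom{\|c\|_1}j\le(H+1)^m.$$
After $u$ updates, the inequality $\det V\le(\operatorname{tr}V/D)^D$ yields
$$2^{u/D}\le(1+u/D)(H+1)^{2m}.$$
Since $1+x\le2^{1+x/2}$, we get $u\le U$.

Imagine continuing step 1 for $N_1$ episodes. At most $U$ of them cause an update, so episode $I+1$ does so with probability at most $U/N_1$. This is the probability in the lemma. ∎

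**Proof for Theorem 6.2.**

**Uniform convergence.** Condition on step 1, and set
$$\Sigma=V/N_1+\mathbb E_0[\Phi(c_\tau)\Phi(c_\tau)^\top],\qquad\xi=\Sigma^{-1/2}\Phi(c_\tau).$$
We always have $\Phi(c_\tau)^\top V^{-1}\Phi(c_\tau)\le1$. For $\tau=0$ this holds because $0\in\mathcal C_0$. Hence $\|\xi\|^2\le N_1$ and $\mathbb E_0\xi\xi^\top\preceq\mathrm{Id}$.

The matrix Bernstein inequality [23] states that independent centered symmetric $D\times D$ matrices with $\|S_i\|\le L$ satisfy
$$\mathbb E\Big\|\sum_iS_i\Big\|\le\sqrt{2\Big\|\sum_i\mathbb ES_i^2\Big\|\log(2D)}+\tfrac13L\log(2D).$$
For independent random signs $s_i$, it gives
$$\rho:=\mathbb E\Big\|\frac1{N_2}\sum_is_i\xi_i\xi_i^\top\Big\|\le\sqrt{\frac{2N_1\log(2D)}{N_2}}+\frac{N_1\log(2D)}{3N_2}\le\frac{\epsilon\kappa}{120}.$$

With $\|\cdot\|_*$ the nuclear norm, define
$$Y=\sup_{\|W\|_*\le1}\big|(\hat{\mathbb E}-\mathbb E_0)[G(\xi^\top W\xi)_+]\big|,\qquad Y'=\big\|(\hat{\mathbb E}-\mathbb E_0)\xi\xi^\top\big\|.$$
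The maps $t\mapsto Gt_+$ are 1-Lipschitz and vanish at zero. Symmetrization and contraction [24] give $\mathbb EY\le4\rho$ and $\mathbb EY'\le2\rho$. So $Y\le\kappa/2$ and $Y'\le1/2$, except with probability at most $12\rho/\kappa\le\epsilon/10$.

On this event, $\Sigma\preceq2\hat\Sigma$. Every feasible pair then satisfies
$$\|\Sigma^{1/2}(W_+-W_-)\Sigma^{1/2}\|_*\le2\operatorname{tr}\big(\hat\Sigma(W_++W_-)\big).$$
Hence its objective (3) is at least $\mathbb E_0[GM(c_\tau)_+]$. By Lemma 5.2, the objective bounds the cost of its policy.

**The comparator.** Fix $\pi\in\Pi_B$ and its pair from Lemma A.3. We have $|M|\le T^*$ on $\mathcal P$. Averaging over all samples and using Lemma A.4 with Cauchy–Schwarz,
$$\mathbb E[GM(c_\tau)_+]\le\mathbb E_0[GM(c_H)_+]+\mathbb E[T^*\mathbf 1_{\tau<H}]\le J(\pi)+\frac\epsilon2+\frac\epsilon{10}.$$
The matrix $V$ contains $D\le N_1$ initial points and at most one point from each episode of step 1. The expected penalty is therefore at most
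$$\kappa\Big(\frac{D+N_1}{N_1}R+R\Big)\le\frac\epsilon{10}.$$

The comparator's objective is nonnegative, and $J\le1$ on the exceptional event. Adding the optimization error and the exceptional probability gives $\mathbb EJ(\hat\sigma)\le J(\pi)+9\epsilon/10$.

**Complexity.** Substitution shows that $N_1+N_2$ has the stated size. Harmonicity imposes $O(nD^2)$ linear equations. Program (3) has a strictly feasible point, obtained by adding the identity to both matrices of a pair representing $M=1$. Its penalty confines near-optimal points to a ball whose radius has polynomial bit length. The ellipsoid method therefore solves it in polynomial time. ∎

### A.4 Part 3) Lower Bounds

**Lemma A.5.** Let $\lambda$ be a sufficiently large integer and $k=\lfloor2\lambda-4\sqrt{\lambda\log\lambda}\rfloor$. For all sufficiently large $A$, with $H=\lambda A$, there is a $k$-flat $\varphi$ with $|\varphi|\le1/2$ and $\varphi(0)\ge2/5$.

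*Proof.* We first solve the Poisson version.

**Fock space.** Consider entire functions $F=\sum_iF_iz^i$ with real coefficients and finite norm $\|F\|^2=\sum_ii!F_i^2$. Differentiation $\partial$ is adjoint to multiplication by $z$, and $\langle F,z^ie^{\beta z}\rangle=F^{(i)}(\beta)$. For real $\beta$, the map
$$\mathcal U_\beta F(z)=e^{\beta z-\beta^2/2}F(z-\beta)$$
is unitary, with inverse $\mathcal U_{-\beta}$. It satisfies $(\partial-\beta)\mathcal U_\beta=\mathcal U_\beta\partial$ and $(z-\beta)\mathcal U_\beta=\mathcal U_\beta z$.

Take $\beta=\sqrt{2\lambda}$. Let $E_\pm$ be the image under $\mathcal U_{\pm\beta}$ of the polynomials of degree less than $k$. On these polynomials, $\partial$ and $z$ have norm at most $\sqrt k$. For $u\in E_+$ and $v\in E_-$, adjointness gives
$$2\beta\langle u,v\rangle=\langle u,(z+\beta)v\rangle-\langle(\partial-\beta)u,v\rangle.$$
Therefore $|\langle u,v\rangle|\le(1-\omega)\|u\|\|v\|$, where $\omega=1-\sqrt k/\beta$.

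**Projection.** Expanding $\mathcal U_{\mp\beta}1$ shows that the projection of $1$ onto $E_\pm$ has squared norm $\eta=\Pr[\mathrm{Poi}(2\lambda)<k]$. Let $F=u+v$ be the projection of $1$ onto $E_++E_-$. By symmetry, $F$ is even. Moreover,
$$\frac\omega2(\|u\|+\|v\|)^2\le\|F\|^2=\langle1,F\rangle\le\sqrt\eta\,(\|u\|+\|v\|).$$
Since $\partial$ has norm at most $2\beta$ on each of $E_\pm$, we obtain
$$\max\{\|F\|,\|\partial F\|\}\le4\beta\sqrt\eta/\omega.$$
Put $s=2\lambda-k\ge4\sqrt{\lambda\log\lambda}$. The Poisson lower tail gives $\eta\le e^{-s^2/(4\lambda)}\le\lambda^{-4}$, and $\omega\ge s/(4\lambda)$. The last display is therefore at most $6/\lambda$.

Write $F(z)=\sum_jf_1(j)(z^2/2)^j/j!$. Then $|f_1(0)|\le\|F\|$ and
$$\|\partial F\|^2=\sum_{j\ge1}2j\binom{2j}j4^{-j}f_1(j)^2\ge\sum_{j\ge1}f_1(j)^2.$$
Thus $\sup_j|f_1(j)|\le6/\lambda$.

Set $f(j)=\mathbf 1_{j=0}-f_1(j)$ and $\Psi(w)=\sum_jf(j)w^j/j!$. The function $\Psi(z^2/2)=1-F(z)$ is orthogonal to $E_+$, so it vanishes to order $k$ at $\beta$. Hence $\Psi$ vanishes to order $k$ at $\lambda$. For $X\sim\mathrm{Poi}(\lambda)$ and $i<k$,
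$$\mathbb E[f(X)\,X(X-1)\cdots(X-i+1)]=e^{-\lambda}\lambda^i\Psi^{(i)}(\lambda)=0.$$

**Binomial correction.** Now let $X\sim\mathrm{Bin}(\lambda A,1/A)$ and $A\to\infty$. Since $f$ is bounded and each moment of $X$ is bounded uniformly in $A$, we have $\mathbb E[f(X)X^i]\to0$ for $i<k$.

The matrix $(j^i\Pr[X=j])_{0\le i,j<k}$ converges to an invertible weighted Vandermonde matrix. A vanishing correction to $f(0),\dots,f(k-1)$ therefore makes all $k$ moments exactly zero. For large $\lambda$ and $A$, the corrected function is uniformly within $1/10$ of $\mathbf 1_{j=0}$. Multiplying it by $0.45$ gives $\varphi$. ∎

**Proof for Theorem 6.1(b).** Apply Lemma A.5 with $\lambda=\lfloor B\rfloor-1$ and a large $A\ge\lambda+1$. The policy that is uniform on permitted actions has budget
$$\lambda A\log\frac A{A-1}\le\frac{\lambda A}{A-1}\le B.$$
Its cost is at most $3/10$, while $J(\pi_0)=1/2$. By (1), the derivatives of orders $1,\dots,k-1$ vanish. For large $B$ we have $k>2B-5\sqrt{B\log B}$. ∎

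**Proof for Theorem 6.4.** Use the same instance, and suppose that a learner succeeds with $N$ episodes.

We simulate its episodes from uniform-policy samples. Feed it the observations of a fresh sample. If its $H$ actions equal those in the sample, reveal the sample's cost. Otherwise, rewind the learner to the start of the episode and retry with fresh randomness. The sample's actions are uniform and independent of the learner's run. Every run is thus accepted with the same probability $A^{-H}$, and the simulation is exact in both the planted and null cases.

After learning, simulate one episode of the returned policy and output its cost. The mean is at most $2/5$ in the planted case and exactly $1/2$ in the null case. Aborting after $100A^H(N+1)$ samples changes each mean by at most $1/100$. This gives a distinguisher with constant advantage and $O(N)$ samples.

For large $B$ we have $k/2>B-3\sqrt{B\log B}$, which contradicts Assumption 6.3 when $N\le n^{B-3\sqrt{B\log B}}$.

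For the second claim, take $A=2$ and $\varphi(j)=(-1)^j/2$. This function is $H$-flat, and the deterministic policy that avoids forbidden actions has cost $1/4$. The same reduction applies. ∎

**Proof for Proposition 6.5.** Let $F_x$ be $\varphi(X)$ as a function of an episode's observations and actions. The likelihood ratio of the planted law to the null law is
$$\mathbb E_x\prod_{i=1}^N\big(1+(1-2G_i)F_x(i)\big).$$
Its orthogonal component on any given set of $j$ episodes has squared norm $\mathbb E_{x,x'}Q^j$. Here $x'$ is an independent copy of $x$ and $Q=\mathbb E_0[F_xF_{x'}]$.

By (1), $Q=\sum_{|S|\ge k}\hat\varphi_S^2\prod_{t\in S}\rho_t$, where $\rho_t$ is the average over block $t$ of
$$\frac{A\,\mathbf 1[x(o)=x'(o)]-1}{A-1}.$$
These summands are independent, centered and bounded by 1. Hence the $\rho_t$ are independent and $\|\rho_t\|_j\le\min\{1,\sqrt{jH/n}\}$. Since $\sum_S\hat\varphi_S^2\le1$, we get $\|Q\|_j\le(jH/n)^{k/2}$.

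The nonconstant components on at most $\Delta$ episodes therefore have total squared norm at most
$$\sum_{j=1}^\Delta N^j(jH/n)^{jk/2}\le\sum_{j\ge1}q^j\le2q.$$
The statistic is orthogonal to all higher components, so Cauchy–Schwarz completes the proof. ∎
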